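# A FINITE-SAMPLE LINEAR PROGRAM FOR IRREVERSIBLE ALLOCATION

Claude

*Autonomous unpublished manuscript*

Populations become available in a fixed order and none can be revisited, as in a serial sacrifice experiment. We consider an arbitrary model with at most $M$ parameter values, each carrying at most $M$ linear targets for reward or information. The least sample size that meets the targets with probability $3/4$ is shown to equal the minimum of a linear program, up to a factor $O((\log M)^2)$. The factor depends on neither the number of stages nor the distributions, and for this program it is best possible up to $\log\log M$. A rule attaining the bound runs in time polynomial in $M$, the number of stages and the sample size. The result is applied to minimax estimation and testing, to regret when rewards are bounded and single-peaked, and to a tumor model with a latent period.

**1. Introduction.** An experiment has stages $1,\dots,k$. Any number of observations may be taken at stage $i$, and they are independent with density $f_i(x|\theta)$ relative to a measure $\nu$. The parameter $\theta$ is unknown and lies in a finite set $\Theta$. A rule uses the earlier observations, and possibly randomization, to decide whether to take an $n$th observation and at which stage $\phi_n$. Following Hu and Wei (1989), it is called *irreversible* if

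$$\phi_1\le\phi_2\le\cdots. \tag{1.1}$$

Write $T(i)$ for the number of observations taken at stage $i$, and $a\cdot T=\sum_i a_iT(i)$.

The standard example is the serial sacrifice experiment of Bergman and Turnbull (1983). Stage $i$ is an age $t_i$, and an animal sacrificed at that age has a tumor with probability $G_\theta(t_i)$. The experimenter wants to know how many animals are needed and when to sacrifice them. The difficulty is that the informative ages depend on $\theta$ and may have passed by the time they are recognized.

We describe the purpose of the experiment by giving, for each $\lambda\in\Theta$, a finite set $\mathcal A(\lambda)\subset[0,1]^k$ of *targets*. Let $N^*$ be the least $N$ for which some irreversible rule takes at most $N$ observations and satisfies

$$P_\lambda\{a\cdot T\ge1\text{ for all }a\in\mathcal A(\lambda)\}\ge\tfrac34\qquad\text{for every }\lambda\in\Theta. \tag{1.2}$$

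Suppose, for instance, that stage $i$ has expected reward $h_i(\lambda)\ge0$, such as its Fisher information, and that a total reward $w(\lambda)>0$ is wanted. This is the target $a_i=\min\{1,h_i(\lambda)/w(\lambda)\}$. Estimation and testing correspond to targets formed from the squared Hellinger distances

$$H_i(\lambda,\theta)=1-\int\{f_i(x|\lambda)f_i(x|\theta)\}^{1/2}\,d\nu .$$

A deadline is imposed by setting the later coordinates of a target equal to zero.

A *relay* for $\lambda$ is a sequence $S$ of sets $\Theta\supset S_1\supset\cdots\supset S_k\ni\lambda$. For an array $z=(z_\theta(i))$ put

$$W(z;\lambda,a,S)=\sum_{i=1}^k\Big[\min_{\theta\in S_i}z_\theta(i)\Big]\Big[a_i+\sum_{\theta\in S_i}H_i(\lambda,\theta)\Big]. \tag{1.3}$$

PROBLEM A. Minimize $\max_\theta\sum_i z_\theta(i)$ over $z\ge0$, subject to

$$W(z;\lambda,a,S)\ge1\quad\text{for all }\lambda\in\Theta,\ a\in\mathcal A(\lambda)\text{ and relays }S\text{ for }\lambda. \tag{1.4}$$

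This is a linear program, since each constraint amounts to one linear inequality for every choice of $\theta_i\in S_i$, $1\le i\le k$.

To interpret it, regard $z_\theta(i)$ as the allocation to stage $i$ under $\theta$. Until the rule has separated $\lambda$ from some member of $S_i$, it must act alike under all of them, so it can rely only on the smallest of their allocations. With that allocation it must either meet the target or achieve such a separation. Members may leave the relay at any stage, and evidence collected against them afterwards comes too late to count.

Throughout, $M\ge2$ is an upper bound for $|\Theta|$ and for every $|\mathcal A(\lambda)|$. The letter $C$ denotes a universal constant unless otherwise stated, and an infeasible program has minimum $\infty$. In running times, one step is an arithmetic operation, an evaluation of an elementary function or a density, or a simulated draw from the uniform distribution or from some $f_i(\cdot|\theta)$.

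THEOREM 1. *Let $\Theta$ be finite and let $v$ be the minimum of Problem A. Then, for any $k$ and any densities,*

$$v/1024\le N^*\le Cv(\log M)^2. \tag{1.5}$$

*Moreover, for each $N$ there is an explicit irreversible rule that takes at most $N$ observations, runs in time polynomial in $M$, $k$ and $N$, and satisfies (1.2) whenever $N\ge Cv(\log M)^2$.*

Thus a polynomial-time rule matches every irreversible rule at the cost of a factor $O((\log M)^2)$ in sample size. No identifiability, monotonicity or separation condition is needed. The absence of $k$ from (1.5) is essential, because a factor $k$ is obtained trivially by taking $N^*$ observations at every stage.

Hu and Wei (1989), building on Lai and Robbins (1985), found the exact coefficient of $\log N$ in the regret for fixed $k$ and a monotone one-parameter model. Fuh and Hu (2000) and Chan, Fuh and Hu (2006, 2007) extended this to Markov observations and ordered groups of populations. These asymptotic results assume that the earliest populations already identify the parameter. Their programs therefore split into one for each parameter value, with constraints analogous to the case $S_i=\{\lambda\}$ of (1.4). For a continuum of stages, regret rates in particular classes were obtained by Chen (2021) and Jia, Li and Ravi (2022). Our results hold at each sample size and for each finite model. They give up logarithmic factors, and so do not recover exact asymptotic constants.

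Without (1.1), the problem belongs to Chernoff's (1959) sequential design of experiments. Finite-sample theories are available there; see Gan, Jia and Li (2021) for greedy approximation algorithms and Foster, Kakade, Qian and Rakhlin (2021) for general complexity measures. They rely on every experiment remaining available. The precedence constraints of Szyfelbein and Dereniowski (2026) are of another kind, in that a test requires its predecessors to have been performed. Multistage covering problems can be treated by rounding linear programs when information arrives independently of the decisions [Srinivasan (2007)]. When it depends on them, as here, the usual formulations are disjunctive [Goel and Grossmann (2006)]. We know of no earlier polylogarithmic approximation to $N^*$.

Section 2 proves the lower bound and Section 3 constructs the rule. Section 4 treats estimation, regret and the latent period. Section 5 shows that the factor in (1.5) is nearly sharp and that relays of bounded size do not suffice.

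**2. A lower bound for the sample size.** The application to regret needs a slightly more general problem. Let an observation at stage $i$ have price $c_i\in(0,1]$. Let $A_1,\dots,A_J$ be sets of stages, where $J\ge0$. For each $\theta$ let $A_j(\theta)$ be an initial segment of $A_j$, possibly empty. The stages in $F(\theta)=\bigcup_jA_j(\theta)$ are *forbidden* under $\theta$.

PROBLEM B. Minimize $\max_\theta c\cdot z_\theta$ over $z\ge0$, subject to (1.4) and to $z_\theta(i)=0$ for $i\in F(\theta)$.

Problem A is the case $c_i=1$, $J=0$. In this section and the next, $v$ denotes the minimum of Problem B. We often use Ville's inequality: a nonnegative supermartingale started at $y_0$ reaches level $y$ with probability at most $y_0/y$.

Consider an irreversible rule with bounded sample size. Let $\mathscr F_n$ be generated by its randomization and its first $n$ observations. Fix $\lambda$, $\theta$ and a stage $t$. Let $Y_n$ be the likelihood ratio of $\theta$ to $\lambda$ computed from those of the first $n$ observations that come from stages $1,\dots,t$.

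LEMMA 2.1. *For any stopping time $\sigma$ not exceeding the sample size,*

$$P_\lambda\{Y_\sigma\notin[\tfrac14,4]\}\le8E_\lambda\sum_{n\le\sigma}Y_{n-1}^{1/2}H_{\phi_n}(\lambda,\theta)1_{\{\phi_n\le t\}}. \tag{2.1}$$

PROOF. Summing the conditional expectations of the increments of $Y_n^{1/2}$ shows that the expectation on the right equals $1-E_\lambda Y_\sigma^{1/2}$. Since $E_\lambda Y_\sigma\le1$,

$$E_\lambda(1-Y_\sigma^{1/2})^2\le2(1-E_\lambda Y_\sigma^{1/2}).$$

Finally, $(1-y^{1/2})^2\ge1/4$ for $y\notin[1/4,4]$. □

LEMMA 2.2. *Let $\Gamma$ be an event determined by the randomization and the observations from stages $1,\dots,t$. If $P_\lambda(\Gamma)\ge49/50$ and $P_\theta(\Gamma)\le1/50$, then*

$$P_\lambda\Big\{\sum_{i\le t}T(i)H_i(\lambda,\theta)\ge\tfrac1{128}\Big\}\ge\tfrac34. \tag{2.2}$$

PROOF. Let $\sigma$ stop the rule just before the running sum in (2.2) would reach $1/128$, or at its end if this never happens. Ville's inequality gives $E_\lambda\max_nY_n^{1/2}\le2$. Hence $P_\lambda\{Y_\sigma<1/4\}\le1/8$ by Lemma 2.1.

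If the sum stays below $1/128$, then $Y_\sigma$ is the likelihood ratio of all the data that determine $\Gamma$. The probability that it stays below is therefore at most

$$\tfrac18+P_\lambda(\Gamma^c)+4P_\theta(\Gamma)<\tfrac14. \qquad\square$$

THEOREM 2. *Suppose that an irreversible rule always has $c\cdot T\le B$, and that $P_\lambda\{a\cdot T\ge1/128\}\ge3/4$ for each $\lambda$ and each $a\in\mathcal A(\lambda)$. Suppose also that under each $\theta$ it samples from $F(\theta)$ with probability at most $\varepsilon$, where $J\varepsilon\le1/16$. Then $v\le1024B$.*

PROOF. Set $z_\theta(i)=E_\theta T(i)$ for $i\notin F(\theta)$ and $z_\theta(i)=0$ otherwise. Then $c\cdot z_\theta\le B$, so it suffices to show that $1024z$ satisfies (1.4).

Fix $\lambda$, $a$ and $S$. For $\theta\in S_1$ let $Y_n(\theta)$ be the likelihood ratio above with $t=\max\{i:\theta\in S_i\}$. Call stage $i$ *blocked* if $i\in F(\theta)$ for some $\theta\in S_i$. Let $\sigma$ be the first $n\ge0$ at which one of the following holds:

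(a) $Y_n(\theta)\notin[1/4,4]$ for some $\theta\in S_1$;

(b) the next observation is due at a blocked stage;

(c) the rule stops.

Put $y_i=E_\lambda\#\{n\le\sigma:\phi_n=i\}$.

Let $\theta\in S_i$. The event $\{n\le\sigma,\ \phi_n=i\}$ belongs to $\mathscr F_{n-1}$. On it $Y_{n-1}(\theta)\ge1/4$, and by (1.1) this is the likelihood ratio of the entire past. The event thus has $P_\lambda$-probability at most $4P_\theta\{\phi_n=i\}$. Since $y_i=0$ at blocked stages,

$$y_i\le4\min_{\theta\in S_i}z_\theta(i). \tag{2.3}$$

Applying Lemma 2.1 to each $\theta\in S_1$ gives

$$P_\lambda\{\text{(a) holds at }\sigma\}\le16\sum_iy_i\sum_{\theta\in S_i}H_i(\lambda,\theta). \tag{2.4}$$

Next fix $j$ and consider the stages $i$ such that $i\in A_j(\theta)$ for some $\theta\in S_i$. If there are any, choose such a parameter $\theta_j$ for the last of them. Because $S$ is nested and $A_j(\theta_j)$ is an initial segment, every one of these stages satisfies $\theta_j\in S_i$ and $i\in A_j(\theta_j)$. Changing measure to $\theta_j$ as before and summing over $j$, we obtain

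$$P_\lambda\{\text{(b) but not (a) holds at }\sigma\}\le4J\varepsilon\le\tfrac14. \tag{2.5}$$

If neither (a) nor (b) holds at $\sigma$, then $\sigma$ is the full sample size. By Markov's inequality, the probability that this happens and $a\cdot T\ge1/128$ is at most $128\,a\cdot y$. Together with (2.3)–(2.5), this yields

$$\tfrac34\le\tfrac14+128\sum_iy_i\Big[a_i+\sum_{\theta\in S_i}H_i(\lambda,\theta)\Big]\le\tfrac14+512\,W(z;\lambda,a,S).$$

Since $W$ is homogeneous in $z$, the proof is complete. □

**3. Construction of nearly optimal rules.** The basic rule samples at a rate proportional to the posterior mean of $z_\theta(i)$. We shall show that when it fails, a violated constraint can usually be read off from its posterior distributions. This proves the upper bound. It also lets us improve $z$ by simulation, without listing the exponentially many constraints.

Fix $b>0$ and $0<\varepsilon\le1$, and set

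$$\ell=\log(200M^3/\varepsilon),\quad q=100(1+16\log M),\quad K=16\ell(4+2q+J),\quad B=100Kb. \tag{3.1}$$

Let $\eta=\varepsilon/(2M)$ and

$$\mathcal Z=\{z\ge0:\ c\cdot z_\theta\le b\text{ and }z_\theta=0\text{ on }F(\theta)\text{ for all }\theta\}.$$

Take any $z\in\mathcal Z$, not necessarily satisfying (1.4), and any prior $\pi$ with $\min_\theta\pi(\theta)\ge1/(2M)$.

The rule $\phi(\pi,z)$ uses an artificial clock $u\in(0,k]$ and is at stage $\lceil u\rceil$ at time $u$. Let $\pi_u$ be the posterior given the observations taken strictly before $u$. Call $u$ *closed* if $\lceil u\rceil\in F(\theta)$ for some $\theta$ with $\pi_u(\theta)\ge\eta$, and *open* otherwise. Observations are taken at the points $u_1<u_2<\cdots$ of a point process with intensity $K\xi_u$, where

$$\xi_u=1_{\{u\text{ open}\}}\sum_\theta\pi_u(\theta)z_\theta(\lceil u\rceil). \tag{3.2}$$

This intensity is bounded and changes only at observations and at integers. The rule is therefore generated by exponential waiting times, takes finitely many observations and is irreversible. The intensity is a known function of the past, so the waiting times cancel from likelihood ratios.

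A run under $\lambda$ *succeeds* if $c\cdot T\le B$ and $a\cdot T\ge\ell$ for all $a\in\mathcal A(\lambda)$. Write $P_\pi$ for the joint law of the run and a parameter $\lambda$ drawn from $\pi$.

LEMMA 3.1. *We have $P_\pi\{c\cdot T>B\}\le1/100$. Under each $\lambda$, the probability of sampling from $F(\lambda)$ is at most $\varepsilon$.*

PROOF. Since $E_\pi\pi_u=\pi$,

$$E_\pi(c\cdot T)=KE_\pi\int_0^kc_{\lceil u\rceil}\xi_u\,du\le K\sum_\theta\pi(\theta)\,c\cdot z_\theta\le Kb,$$

and Markov's inequality gives the first claim.

Let $p_n$ be the posterior after $n$ observations, held constant after the last one. Under $P_\lambda$, the ratio $\pi(\lambda)/p_n(\lambda)$ is a mixture of likelihood ratios, hence a nonnegative supermartingale started at 1. So $p_n(\lambda)$ ever falls below $\eta$ with probability at most $\eta/\pi(\lambda)\le\varepsilon$. If it does not, all times belonging to stages in $F(\lambda)$ are closed. □

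We now divide the run into periods during which the posteriors have a substantial common part. Let $n_0=0$ and

$$n_s=\inf\Big\{n>n_{s-1}:\ \sum_\theta\min_{n_{s-1}\le m\le n}p_m(\theta)<\tfrac14\Big\}.$$

Let $Q$ be the first $s$ with $n_s=\infty$. Put $e_0=0$, $e_s=u_{n_s}$ for $0<s<Q$, and $e_Q=k$. For $s\le Q$, the function $\min_{n_{s-1}\le m<n_s}p_m$ has total mass at least $1/4$. Normalizing it gives a probability distribution $\rho_s$ with

$$\rho_s\le4\pi_u\qquad\text{for all }u\in(e_{s-1},e_s]. \tag{3.3}$$

The next lemma charges these periods to the entropy of the prior, a form of accounting familiar from Russo and Van Roy (2016).

LEMMA 3.2. *$E_\pi Q\le1+16\log M$. Consequently $P_\pi\{Q>q\}\le1/100$.*

PROOF. Condition on the history up to $n_{s-1}<\infty$. Write $p=p_{n_{s-1}}$ and $p'=p_{n_s}$, where $p_\infty$ is the final posterior. Let $\underline p=\min_{n_{s-1}\le m\le n_s}p_m$.

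Under $P_\pi$ each $p_m(\theta)$ is a bounded martingale, so its convex function $(p(\theta)^{1/2}-p_m(\theta)^{1/2})_+$ is a submartingale. Doob's $L^2$ inequality and the comparison of Hellinger and Kullback–Leibler distances give

$$E\sum_\theta(p^{1/2}-\underline p^{1/2})^2\le4E\sum_\theta(p^{1/2}-p'^{1/2})^2\le4E\sum_\theta p'\log\frac{p'}p=4[\operatorname{Ent}(p)-E\operatorname{Ent}(p')].$$

Here $\operatorname{Ent}$ is Shannon entropy, and the equality uses $Ep'=p$.

If $n_s<\infty$, then $\sum_\theta\underline p(\theta)<1/4$, and the sum on the left is at least $1/4$ by the triangle inequality. Therefore

$$P_\pi\{n_s<\infty\}\le16E_\pi[\operatorname{Ent}(p_{n_{s-1}})-\operatorname{Ent}(p_{n_s})].$$

Sum over $s\ge1$ and use $\operatorname{Ent}(\pi)\le\log M$. □

For a given $\lambda$, define

$$D_u(\theta)=K\int_0^u\xi_wH_{\lceil w\rceil}(\lambda,\theta)\,dw.$$

LEMMA 3.3. *Under $P_\lambda$, each of the following has probability at least $99/100$:*

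$$\sum_\theta\pi_u(\theta)e^{D_u(\theta)}\le100M^2\quad\text{for all }u; \tag{3.4}$$

$$K\int_0^k\xi_ua_{\lceil u\rceil}\,du\le2(a\cdot T+\ell)\quad\text{for all }a\in\mathcal A(\lambda). \tag{3.5}$$

PROOF. Let $X_n$ be the $n$th observation. We use the exponential formula for marked point processes [Brémaud (1981)]. If $g_i\ge0$ has finite mean $m_i$ under $f_i(\cdot|\lambda)$, then

$$\prod_{u_n\le u}g_{\phi_n}(X_n)\cdot\exp\Big\{K\int_0^u(1-m_{\lceil w\rceil})\xi_w\,dw\Big\} \tag{3.6}$$

is a nonnegative local martingale started at 1, and hence a supermartingale.

Take $g_i=\{f_i(\cdot|\theta)/f_i(\cdot|\lambda)\}^{1/2}$. Then (3.6) equals $L_u(\theta)^{1/2}e^{D_u(\theta)}$, where $L_u(\theta)$ is the likelihood ratio of $\theta$ to $\lambda$. By Ville's inequality, the sum of these processes over $\theta$ stays below $100M$ with probability at least $99/100$. Also

$$\pi_u(\theta)\le\{\pi_u(\theta)/\pi_u(\lambda)\}^{1/2}\le(2M)^{1/2}L_{u-}(\theta)^{1/2}.$$

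Since $D_u$ is continuous and $(2M)^{1/2}\le M$, (3.4) follows.

Now take $g_i=e^{-a_i}$ and note that $1-e^{-a_i}\ge a_i/2$. Except with probability $1/(100M)$, the final value of (3.6) is at most $100M\le e^\ell$. A union bound over $a$ gives (3.5). □

Suppose that a run under $\lambda$ has $c\cdot T\le B$ but fails. Take the first $a\in\mathcal A(\lambda)$, in a fixed order, with $a\cdot T<\ell$. We build a random relay from the run by choosing *witnesses*, each with an exit time.

1. For each $s\le Q$, draw two witnesses $\alpha_s,\beta_s$ from $\rho_s$, with exit time $e_s$. All these draws are independent given the run.

2. For each $j\le J$, find the last time $u$, if there is one, at which $\lceil u\rceil\in A_j(\theta)$ for some $\theta$ with $\pi_u(\theta)\ge\eta$. The supremum of such times is attained, by left continuity. Choose such a $\theta$ as a witness $\kappa_j$, with that exit time.

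3. Let $S(u)$ consist of $\lambda$ and the witnesses whose exit times are at least $u$. Draw $U$ independently and uniformly from $(0,1]$, and set $S_i=S(i-1+U)$.

We say that the run produces a *cut* if this construction applies and gives $W(z;\lambda,a,S)\le1/2$.

LEMMA 3.4. $P_\pi\{\text{failure}\}\le0.04+2P_\pi\{\text{cut}\}$.

PROOF. By Lemmas 3.1–3.3, with probability at least $0.96$ we have $c\cdot T\le B$, $Q\le q$, (3.4) and (3.5). Fix $\lambda$ and a failed run with these properties. It suffices to show that a cut has conditional probability at least $1/2$. Expectations below refer only to the draws in steps 1 and 3.

Put $m(u)=\min_{\theta\in S(u)}z_\theta(\lceil u\rceil)$. Write $\omega$ for a generic witness and $e(\omega)$ for its exit time, which is fixed given the run. Averaging over $U$ gives

$$EW\le\int_0^ka_{\lceil u\rceil}E\,m(u)\,du+\sum_\omega\int_0^{e(\omega)}E[m(u)H_{\lceil u\rceil}(\lambda,\omega)]\,du. \tag{3.7}$$

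We claim that, for all $u$ and $\omega$,

$$E\,m(u)\le4\xi_u,\qquad E[m(u)H_{\lceil u\rceil}(\lambda,\omega)]\le4\xi_u\,EH_{\lceil u\rceil}(\lambda,\omega). \tag{3.8}$$

If $u$ is closed, then $\lceil u\rceil\in A_j$ and $u\le e(\kappa_j)$ for some $j$. The initial segment $A_j(\kappa_j)$ contains $\lceil e(\kappa_j)\rceil$, and so it contains $\lceil u\rceil$. Thus $m(u)=0$.

If $u\in(e_{s-1},e_s]$ is open, then $m(u)$ is bounded by both $z_{\alpha_s}(\lceil u\rceil)$ and $z_{\beta_s}(\lceil u\rceil)$. By (3.3), each has expectation at most $4\xi_u$. At least one of the draws $\alpha_s,\beta_s$ is independent of $\omega$. This proves (3.8).

Next, (3.3), (3.4) and Jensen's inequality give

$$ED_{e_s}(\alpha_s)=ED_{e_s}(\beta_s)\le\log(400M^2)\le\ell.$$

The witness $\kappa_j$ has posterior mass at least $\eta$ at its exit time, so (3.4) also gives

$$D_{e(\kappa_j)}(\kappa_j)\le\log(100M^2/\eta)=\ell.$$

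Since $a\cdot T<\ell$, the left side of (3.5) is at most $4\ell$. Substituting in (3.7),

$$EW\le\frac4K\{4\ell+(2Q+J)\ell\}\le\frac14 .$$

Markov's inequality completes the proof. □

If $z$ satisfies (1.4), there are no cuts, and the rule succeeds with $P_\pi$-probability at least $0.96$. It remains to find $z$ and to obtain a guarantee for every parameter value. We combine three standard devices: using a failed rounding to supply a constraint [Carr, Fleischer, Leung and Phillips (2000)], the relaxation method for inequalities [Motzkin and Schoenberg (1954)], and multiplicative weights [Freund and Schapire (1999)].

THEOREM 3. *For any $b>0$ and $0<\varepsilon\le1$ there is an irreversible rule with the following properties.*

(i) *Always $c\cdot T\le B\le Cb(J+\log M)\log(M/\varepsilon)$.*

(ii) *Under each $\lambda$, it samples from $F(\lambda)$ with probability at most $\varepsilon$.*

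(iii) *If $v\le b$, then $P_\lambda\{a\cdot T\ge\ell\text{ for all }a\in\mathcal A(\lambda)\}\ge3/4$ for every $\lambda$.*

(iv) *Its running time is polynomial in $M$, $k$, $J$, $b/c_0$ and $\log(1/\varepsilon)$, where $c_0=\min_ic_i$.*

PROOF. Set $V=4kM^3(b/c_0)^2$ and $R=\lceil12(\log M+4V)\rceil$. Before taking any real observation, perform $R$ rounds of simulation, starting from $z^1=0$.

In round $t$, let $w^t$ be the distribution on $\Theta$ with

$$w^t(\lambda)\propto2^{y^1(\lambda)+\cdots+y^{t-1}(\lambda)},$$

and let $\pi^t$ be the average of $w^t$ and the uniform distribution. Simulate $\phi(\pi^t,z^t)$ once under each $\lambda$, abandoning a run if its price would exceed $B$. Let $y^t(\lambda)$ be the indicator of failure. Apply steps 1–3 to each failed run that was not abandoned.

If there is no cut, put $z^{t+1}=z^t$. Otherwise take one cut $(\lambda,a,S)$ and let $\theta_i$ minimize $z^t_\theta(i)$ over $S_i$. Define an array $g$ by

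$$g_{\theta_i}(i)=a_i+\sum_{\theta\in S_i}H_i(\lambda,\theta),$$

with all other entries zero. Let $z^{t+1}$ be the Euclidean projection of $z^t+g/(2kM^2)$ onto $\mathcal Z$.

Finally, choose $t$ uniformly from $\{1,\dots,R\}$ and carry out $\phi(\pi^t,z^t)$ in the real experiment, stopping before the price would exceed $B$.

Properties (i) and (ii) follow from (3.1) and Lemma 3.1. Each run has at most $B/c_0$ observations, and projection onto $\mathcal Z$ consists of at most $M$ projections onto weighted simplices. This gives (iv).

For (iii), let $z^*\in\mathcal Z$ satisfy (1.4). In a round with a cut,

$$\langle g,z^t\rangle\le\tfrac12,\qquad\langle g,z^*\rangle\ge1,\qquad\|g\|^2\le kM^2.$$

Projection does not increase the distance to $z^*$, so

$$\|z^{t+1}-z^*\|^2\le\|z^t-z^*\|^2-1/(4kM^2).$$

As $\|z^*\|^2\le M(b/c_0)^2$, at most $V$ rounds have a cut. Since $w^t\le2\pi^t$, Lemma 3.4, applied conditionally on the earlier rounds, gives

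$$E\sum_{t=1}^R\langle w^t,y^t\rangle\le0.08R+4V. \tag{3.9}$$

The total of the unnormalized weights starts at $|\Theta|$ and is multiplied by $1+\langle w^t,y^t\rangle$ in round $t$. Hence, for each $\lambda$,

$$(\log2)\sum_ty^t(\lambda)\le\log M+\sum_t\langle w^t,y^t\rangle .$$

By (3.9), the real run under $\lambda$ fails with probability at most

$$R^{-1}E\sum_ty^t(\lambda)\le(1/12+0.08)/\log2<\tfrac14. \qquad\square$$

PROOF OF THEOREM 1. Take $c_i=1$ and $J=0$. Theorem 2 gives the lower bound. Theorem 3, with $\varepsilon=1$ and $b$ chosen so that $B=N$, gives the stated rule, because $\ell\ge1$. The upper bound follows, since either $v\ge1$ or there are no targets and $N^*=0$. □

**4. Applications.** Several independent copies of an irreversible rule can be run *side by side*: each finishes its work at one stage before any proceeds to the next. The combined rule is again irreversible. We shall also use the following bound. If $Y$ is the likelihood ratio of $\mu$ to $\lambda$ from stages $1,\dots,t$, then

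$$P_\lambda\Big\{\sum_{i\le t}T(i)H_i(\lambda,\mu)\ge\ell,\ Y\ge y\Big\}\le e^{-\ell}y^{-1/2}. \tag{4.1}$$

Indeed, $(1-H)e^H\le1$, so the square root of the likelihood ratio times the exponential of the running sum is a supermartingale.

We begin with estimation. Let $\psi$ map $\Theta$ into a metric space. For $\delta\ge0$, let $N(\delta)$ be the least sample size at which some irreversible rule and estimator $\hat\psi$ satisfy

$$\max_\theta P_\theta\{\operatorname{dist}(\hat\psi,\psi(\theta))>\delta\}\le\tfrac13 .$$

Let $v(\delta)$ be the minimum of Problem A with

$$\mathcal A(\lambda)=\{(H_i(\lambda,\mu))_{i\le k}:\ \operatorname{dist}(\psi(\lambda),\psi(\mu))>\delta\}.$$

The case $\delta=0$ covers identification of $\theta$ and tests between composite hypotheses.

THEOREM 4. *For every model with $|\Theta|\le M$,*

$$v(2\delta)/C\le N(\delta)\le Cv(\delta)(\log M)^2 .$$

*The upper bound is attained by the rule of Theorem 1 followed by maximum likelihood.*

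PROOF. Run 71 copies of a rule attaining $N(\delta)$ side by side. Suppose that $\operatorname{dist}(\psi(\lambda),\psi(\mu))>2\delta$, and let $\Gamma$ be the event that a majority of the estimates lie within $\delta$ of $\psi(\lambda)$. By Hoeffding's inequality, $P_\lambda(\Gamma^c)$ and $P_\mu(\Gamma)$ are at most $e^{-71/18}<1/50$. Lemma 2.2 and Theorem 2 give the lower bound.

For the upper bound, use Theorem 3(iii) and (4.1) with $y=1$. The error probability of maximum likelihood is at most $1/4+Me^{-\ell}<1/3$. □

We turn to the criterion of Hu and Wei. Exactly $N\ge2$ observations are taken, and stage $i$ has expected reward $h_i(\theta)\in[0,1]$. Put

$$\Delta_i(\theta)=\max_jh_j(\theta)-h_i(\theta),\qquad R_N(\theta)=\sum_i\Delta_i(\theta)E_\theta T(i).$$

The rewards are *single-peaked* if, for each $\theta$, they are nondecreasing up to some stage $i^*(\theta)$ and nonincreasing from there on. Lemma 4.2 of Hu and Wei (1989) shows that Fisher information has this shape in their serial sacrifice model.

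Given $r:\Theta\to[1,\infty)$, we ask whether $R_N\le r$ is attainable. Let $J=\lfloor\log_2N\rfloor+1$ and $s(\theta)=100Jr(\theta)$. The stages with $\Delta_i(\theta)\le2s(\theta)/N$ form an interval $[i_-(\theta),i_+(\theta)]$. Define an instance of Problem B as follows.

Replace stage $i$ by copies $(i,1),\dots,(i,J)$, ordered lexicographically, and give $(i,j)$ the price $2^{1-j}$. Let

$$A_j=\{(i,j):i\le k\},\qquad A_j(\theta)=\{(i,j):\ i<i^*(\theta),\ \Delta_i(\theta)>2^{1-j}s(\theta)\}.$$

Single-peakedness makes $A_j(\theta)$ an initial segment. For each $\mu$ with $i_+(\mu)<i_-(\lambda)$, include in $\mathcal A(\lambda)$ the target

$$a_{(i,j)}=H_i(\lambda,\mu)1_{\{i\le i_+(\mu)\}}.$$

Denote the minimum of this program by $v_r$.

THEOREM 5. *Let $|\Theta|\le M$, let the rewards be single-peaked with values in $[0,1]$, and let $r\ge1$.*

(i) *If some irreversible rule has $R_N(\theta)\le r(\theta)$ for all $\theta$, then $v_r\le1024J$.*

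(ii) *If $v_r\le1024J$, then an irreversible rule running in time polynomial in $M$, $k$ and $N$ has*

$$R_N(\theta)\le Cr(\theta)\{\log(MN)\}^5\qquad\text{for all }\theta.$$

PROOF. (i) Assign observation $n$ to the copy $(\phi_n,j)$ for which $2^{j-1}\le n<2^j$. This respects the order, and the total price is at most $J$.

Under $\theta$, the loss $\sum_i\Delta_i(\theta)T(i)$ exceeds $s(\theta)$ with probability at most $1/(100J)$. It does exceed $s(\theta)$ if a forbidden copy $(i,j)$ is sampled, because the first $2^{j-1}$ observations then each lose at least $\Delta_i(\theta)$. It also does so if $\phi_{\lceil N/2\rceil}\notin[i_-(\theta),i_+(\theta)]$, because at least $N/2$ observations then each lose more than $2s(\theta)/N$.

Hence, when $i_+(\mu)<i_-(\lambda)$, Lemma 2.2 applies to $\lambda$ and $\mu$ with $\Gamma=\{\phi_{\lceil N/2\rceil}>i_+(\mu)\}$ and $t=(i_+(\mu),J)$. Theorem 2 now proves (i).

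(ii) Run $\lceil\log N\rceil$ independent copies of the rule of Theorem 3 side by side, with $b=1024J$ and $\varepsilon=N^{-2}$. After each original stage $i$, call $\mu$ *plausible* if its likelihood from the pooled data exceeds $1/(MN)$ times the maximum likelihood. At the first $i$ at which some plausible $\mu$ has $i_+(\mu)=i$, take all remaining observations at stage $i$. If there is no such $i$, take them at stage $k$. In any case, stop once $N$ observations have been taken.

For the analysis, imagine that the copies run to completion. Under $\lambda$, each of the following events has probability at most $1/N$:

- Some copy samples a forbidden stage. This follows from Theorem 3(ii).
- The pooled allocation has $a\cdot T<\ell$ for some $a\in\mathcal A(\lambda)$. This requires every copy to fail.
- The value $\lambda$ is ever implausible. This follows from Ville's inequality and a union bound.
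- Some $\mu$ with $i_+(\mu)<i_-(\lambda)$ is plausible after stage $i_+(\mu)$, although its target has $a\cdot T\ge\ell$. This follows from (4.1) with $y=1/(MN)$.

Outside these events, the stage chosen for the remaining observations lies in $[i_-(\lambda),i_+(\lambda)]$. Observations in this interval lose at most $2s(\lambda)$ in total. An earlier observation is not forbidden, so it loses at most $s(\lambda)$ times its price. Therefore

$$R_N(\lambda)\le s(\lambda)(2+\lceil\log N\rceil B)+4 .$$

Since $B\le C\{\log(MN)\}^3$, the result follows. □

Our last application solves Problem A, up to constants, for a serial sacrifice model. Weibull onset times with a latent period were used in carcinogenesis by Pike (1966). Let the shape $0<\gamma<2$ be known, and take

$$G_\theta(t)=1-\exp\{-(t-\theta)_+^\gamma\},\qquad\Theta=\{1/M,2/M,\dots,1\}. \tag{4.2}$$

Sacrifices are possible at the ages $1/M,2/M,\dots,2$, and $\theta$ is to be identified.

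COROLLARY 4.1. *For (4.2) with $\psi(\theta)=\theta$, we have $v(0)\asymp M^{2(1+\gamma)/3}$, with constants depending on $\gamma$. Hence this is the order of $N(0)$, up to a factor $O((\log M)^2)$.*

PROOF. We index stages by age, let constants depend on $\gamma$, and take $M$ large. All tumor probabilities are at most $1-e^{-4}$, and $x\mapsto(1-e^{-x^2})^{1/2}$ is bi-Lipschitz on $[0,2]$. Therefore

$$H_t(\lambda,\theta)\asymp\{(t-\lambda)_+^{\gamma/2}-(t-\theta)_+^{\gamma/2}\}^2. \tag{4.3}$$

Choose an even multiple $d$ of $1/M$ with $d\asymp M^{-2/3}$. Then

$$d^{1+\gamma}\asymp M^{-2}d^{\gamma-2}\asymp M^{-2(1+\gamma)/3}. \tag{4.4}$$

Let $z$ be optimal. By averaging over disjoint intervals, there is a $\lambda\le1-d$ such that the allocation $z_1$, which belongs to $\theta=1$, has mass at most $2dv(0)$ on $(\lambda,\lambda+d]$. Use the target for $\mu=\lambda+1/M$. Take $S_t=\{\lambda,1\}$ for $t\le\lambda+d$, and $S_t=\{\lambda\}$ afterwards.

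By (4.3), the second bracket in (1.3) vanishes for $t\le\lambda$. It is $O(d^\gamma)$ on $(\lambda,\lambda+d]$ and $O(M^{-2}d^{\gamma-2})$ at later ages. Thus

$$1\le Cv(0)(d^{1+\gamma}+M^{-2}d^{\gamma-2}),$$

which is the lower bound.

For the upper bound, let

$$z_\theta(t)=\frac bM+\frac b{Md}1_{\{\theta+d<t\le\theta+4d\}},$$

whose total is $5b$. Fix $\lambda$, a target given by $\mu\ne\lambda$, and a relay $S$.

Suppose first that $S_{\lambda+d}$ contains a $\theta$ with $|\theta-\lambda|>d$. Then $H_t(\lambda,\theta)\ge d^\gamma/C$ on $(\lambda+d/2,\lambda+d]$, so $W\ge bd^{1+\gamma}/C$.

Otherwise, throughout $(\lambda+2d,\lambda+3d]$ we have

$$\min_{\theta\in S_t}z_\theta(t)\ge b/(Md),\qquad H_t(\lambda,\mu)\ge M^{-2}d^{\gamma-2}/C .$$

Then $W\ge bM^{-2}d^{\gamma-2}/C$. By (4.4), a sufficiently large multiple $b$ of $M^{2(1+\gamma)/3}$ makes $z$ feasible. □

REMARK. If ages could be revisited, bisection would identify $\theta$ with $O(M^\gamma(\log M)^2)$ animals. A fixed design must have a Hellinger sum bounded below for every adjacent pair of parameters. Summing (4.3) over these pairs shows that it needs at least a constant times $M^{\min(1+\gamma,2)}/\log M$ animals. The irreversible exponent lies strictly between the other two. For $\gamma=1$, the three exponents are $1$, $4/3$ and $2$.

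**5. Sharpness and comparison.** The use of a minimum of allocations in (1.3) has a precedent in query complexity. The adversary bound of Laplante and Magniez (2008) requires that $\sum_i\min\{z_\lambda(i),z_\mu(i)\}\ge1$ for each pair of inputs that must be distinguished, with the sum taken over the queries on which they differ; see also Ambainis et al. (2017). Relays replace pairs by larger sets whose members leave at different times. The next result shows that large sets are necessary.

THEOREM 6. (i) *For all $m,n\ge2$ there is a problem with $M=n^m$ and $N^*\ge3n/4$ for which Problem A, restricted to relays with $|S_1|\le m$, has minimum at most $2m$.*

(ii) *There are problems with arbitrarily large $M$ and $0<v<\infty$ for which*

$$N^*\ge\frac{v(\log M)^2}{C\log\log M}.$$

PROOF. (i) Let $\theta=(\theta_1,\dots,\theta_m)\in\{1,\dots,n\}^m$, and put $\theta_{m+1}=1$. There are $m$ successive blocks of stages, block $j$ consisting of $(j,1),\dots,(j,n),(j,*)$ in that order. An observation at $(j,x)$ equals $\theta_{j+1}$ if $x=\theta_j$, and equals 0 otherwise. An observation at $(j,*)$ equals $\theta_j$. The only target is to sample $(m,\theta_m)$.

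Give $\theta$ the uniform distribution, and call an observation at any $(j,\theta_j)$ a hit. Up to its first hit, a rule behaves as it would if every numbered stage returned 0. In that fictitious experiment its choices among the numbered stages of block $j$ are independent of $\theta_j$. A rule with $N$ observations therefore makes a hit with probability at most $N/n$, and so $N^*\ge3n/4$.

Now let $z_\theta$ equal 1 at the $2m$ stages $(j,\theta_j)$ and $(j,*)$, and 0 elsewhere. Suppose that a relay for $\lambda$ has $W<1$, and let $B_j$ be its set at stage $(j,\lambda_j)$. We claim that each $B_j$ contains a $\theta$ with $\theta_j\ne\lambda_j$.

If this fails for some $j$, the minimum allocation at $(j,\lambda_j)$ is 1. For $j=m$, this gives $W\ge1$. For $j<m$, the inequality $W<1$ forces all members of $B_j$ to share the coordinate $\lambda_{j+1}$, so the claim fails for $j+1$ as well. Continuing to $j=m$ gives a contradiction.

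A member with $\theta_j\ne\lambda_j$ must leave the relay before $(j,*)$, since otherwise $W\ge1$. The $m$ members supplied by the claim are thus distinct from one another and from $\lambda$. We conclude that

$$W<1\quad\text{implies}\quad|S_1|\ge m+1, \tag{5.1}$$

which proves (i).

(ii) Take $n=m^4$, and append to $\theta$ a nuisance coordinate with $n^m$ values, so that $M=m^{8m}$. Add an initial stage at which observations are normal in $\mathbb R^M$, with identity covariance and mean $\mathbf e_\theta/m$. Here $\mathbf e_\theta$ is the coordinate vector indexed by $\theta$. At this stage, distinct parameters have

$$H=1-e^{-1/(4m^2)}\ge1/(8m^2).$$

Extend $z$ by allocating $8m$ to the initial stage. The proof of (5.1) still applies. But if $|S_1|\ge m+1$, the initial stage alone contributes at least 1 to $W$. Hence $z$ is feasible and $v\le10m$.

Consider a rule with at most $N\le2m^3\log m$ observations. We may generate $N$ potential observations from the initial stage in advance. Fix $\theta_1,\dots,\theta_m$ and average uniformly over the nuisance coordinate. The chi-squared divergence of the resulting law from that of pure standard normal noise is

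$$(e^{N/m^2}-1)/n^m\le n^{-m/2}.$$

With pure noise, the bound $N/n$ from (i) holds. The average probability of meeting the target is therefore at most $N/n+n^{-m/4}$, which tends to zero. For large $m$ it follows that $N^*/v\ge m^2(\log m)/5$. Since $\log M=8m\log m$, this proves (ii). □

Part (ii) concerns Problem A, and does not exclude a better approximation by another method. Some logarithmic loss is unavoidable for any efficient method. When $\Theta$ is a single point and the targets are 0–1 vectors, $N^*$ is the size of a minimum set cover, which is NP-hard to approximate within $(1-\epsilon)\log M$ for any fixed $\epsilon>0$ [Dinur and Steurer (2014)]. Whether polynomial-time irreversible rules can attain a factor $O(\log M)$ remains open.
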